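# Distributionally Robust Off-Policy Evaluation and Learning in MDPs: Minimax Rates under Nominal Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust off-policy evaluation and learning (DROPE/L) use logs from one environment to assess and choose policies for all nearby environments. For contextual bandits, Kallus et al. (2022) obtained $N^{-1/2}$ rates with an unknown behavior policy and asked for an extension to reinforcement learning. Existing extensions typically assume that the logs cover what a policy does in the *shifted* environments. We determine what is possible when the logs only cover what it does in the training environment. For every $f$-divergence ball, we characterize the minimax regret in discounted MDPs, jointly in sample size, horizon, radius, coverage and model complexity, up to the square root of a logarithm. The rate has a phase transition. Let $\gamma$ be the discount factor and $m(k)$ the largest $k$-th moment of a likelihood ratio in the ball. Under single-policy concentrability, the rate is $N^{-1/2}$ if $\gamma m(2)<1$. If $\gamma m(2)>1$, it is $N^{-(1-1/k_\star)+o(1)}$, where $k_\star$ is the largest $k$ with $\gamma m(k)\le1$. In tabular MDPs, a value iteration algorithm attains the optimal exponent. We also show that the double robustness of the bandit problem does not carry over: even with exact propensities, the error of the transition model enters at first order.

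## 1. Introduction

Policies for treatment, pricing and recommendation are often learned from logs and then run under conditions that differ from those in the logs. Distributionally robust off-policy evaluation and learning (DROPE/L) account for this by scoring a policy by its worst value in a divergence ball around the training environment (Si et al., 2020).

For contextual bandits, Kallus et al. (2022) gave doubly robust methods with $N^{-1/2}$ error and regret under regularity conditions. Their guarantees have two useful features. Overlap is required only in the training environment, and accurate propensities compensate for an inaccurate outcome model. They left open the extension to reinforcement learning (RL) without a simulator or a known data collection process.

Offline robust RL has since been studied extensively, mostly under the assumption that the logs cover the states that the policy visits *after the shift*. This assumption is strong, because a shift is most harmful when it leads to states that the logs rarely contain.

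A corridor shows the difficulty. At each step the process advances with probability $1/(1+\delta)$ and otherwise leaves for a safe absorbing state. A $\chi^2$ ball of radius $\delta$ lets the adversary force every advance. The state at depth $t$ then has weight of order $\gamma^t$ in the robust value, but frequency of order $(\gamma/(1+\delta))^t$ in discounted on-policy data. The ratio is unbounded, so guarantees that require coverage after the shift are vacuous.

In this paper, we assume coverage only in the training, or *nominal*, environment. Our contributions are as follows.

1. We identify one scalar function $\Psi$ that governs the problem for every $f$-divergence, and we compute its exponent (Section 2.2).
2. For DROPE, we prove upper and lower bounds in terms of $\Psi$. The lower bound rules out a doubly robust guarantee of the bandit type (Section 3).
3. For DROPL, we show that $\Psi$ is the minimax regret, up to universal constants and a factor $\sqrt{\log(e/\Psi)}$. We also give a value iteration algorithm for tabular MDPs (Section 4).
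4. We compute the rates for KL, Cressie–Read, CVaR and sensitivity-model balls (Section 5). The phase transition persists when nonzero transition probabilities are bounded below (Section 6).

### 1.1 Related Literature

For bandits, later work treats concept drift (Wang et al., 2025), robust learning from observational data (Mandal, 2026) and optimal transport shifts (Luong et al., 2026). For one-stage robust optimization, Duchi and Namkoong (2021) found the rates for Cressie–Read balls, and Li (2026) related sample complexity to the growth of $f$. Our exponent reflects a further effect, the compounding of shifts over time, which occurs even for bounded likelihood ratios.

Robust MDPs were developed by Iyengar (2005) and Nilim and El Ghaoui (2005). With a simulator, $\chi^2$ balls admit $N^{-1/2}$ rates at every radius (Shi et al., 2023). See Wang et al. (2026) for recent bounds for KL balls. Offline, Zhou et al. (2021) assume uniform coverage, while Shi and Chi (2024) and Blanchet et al. (2023) assume coverage under all kernels in the ball. Bennett et al. (2024) give efficient estimators for a sensitivity model, assuming regularity and coverage of the worst-case dynamics.

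Nominal coverage is known to suffice in special cases. Panaganti et al. (2022) treat total variation with a fail state. Tamar et al. (2014) prove convergence of projected robust value iteration when likelihood ratios are below $1/\gamma$. In the other direction, Du et al. (2023), Lu et al. (2024) and He et al. (2025) prove hardness results for finite-horizon online problems, and our corridor is a discounted version of the chain of Du et al. Mehrabi and Wager (2024) obtain slow rates for non-robust evaluation from an assumed tail exponent of the occupancy ratio. To our knowledge, no earlier work gives the minimax rate of offline robust RL under nominal coverage for general divergences.

We use several known ideas. Algorithm 1 is the pessimistic likelihood method of Uehara and Sun (2022), brought to robust RL by Blanchet et al. (2023). Algorithm 2 shifts an empirical distribution function, as in Thomas and Learned-Miller (2019), and its analysis uses the leave-one-out argument of Agarwal et al. (2020). We also use the representation of Kusuoka (2001). The equation for $k_\star$ is a worst-case version of the tail equation for random products (Kesten, 1973). The main new tool is the stability inequality in Theorem 3.2.

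## 2. Preliminaries

The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. The start state is $s_0$, the discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The reward $r(s,a)\in[0,1]$ is known and the kernel $P$ is unknown. An unknown discrete reward can be stored in the next state and paid one step later, in which case its law is shifted too. Policies are stationary and may be randomized.

The data are $N$ independent triples with $(s_i,a_i)\sim\mu$ and $s_i'\sim P(\cdot\mid s_i,a_i)$. The distribution $\mu$ is unknown. Fix $C\ge1$ and $\eta\in(0,1]$, and put $\lambda=\gamma\eta$.

**Assumption 2.1 (Nominal coverage).** The policy $\pi$ satisfies, for all $(s,a)$,
$$(1-\gamma)\sum_{t\ge0}\lambda^t\,\mathbb P^\pi_P(S_t=s,A_t=a)\le C\mu(s,a).$$

We then call $\pi$ *covered*. With $\eta=1$, this is the usual single-policy concentrability of non-robust offline RL (Rashidinejad et al., 2021). The parameter $\eta$ lets us also treat strong overlap, the condition used by Kallus et al. (2022). If $\mu$ is the discounted occupancy of a behavior policy with propensities at least $\eta$, then every policy is covered with $C=1/\eta$. Our algorithms use neither $C$ nor $\eta$.

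We write $\mathrm{Hel}^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$. The constants $c_0,c_1>0$ are universal. Constants $c_\epsilon>0$ may depend on $(\epsilon,f,\delta,\gamma,\eta)$.

### 2.1 Distributionally Robust Formulation

Let $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be convex with $f(1)=0$, and let $\delta\ge0$. The ball around a distribution $p$ is
$$\mathcal U(p)=\{q\ll p:\ \mathbb E_p f(q/p)\le\delta\}.$$
The robust value, normalized to $[0,1]$, is
$$V_P^\pi(s)=\inf_Q\ (1-\gamma)\,\mathbb E_Q^\pi\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\ \Big|\ S_0=s\Big],$$
where $Q$ ranges over kernels with $Q(\cdot\mid s,a)\in\mathcal U(P(\cdot\mid s,a))$ for all $(s,a)$. Write $\mathcal V(\pi)=V_P^\pi(s_0)$.

- **DROPE:** given $\pi$, estimate $\mathcal V(\pi)$.
- **DROPL:** given a class $\Pi$, find $\hat\pi$ with small regret $\sup_{\pi\in\Pi}\mathcal V(\pi)-\mathcal V(\hat\pi)$.

Call a discrete random variable $L\ge0$ *admissible* if $\mathbb EL=1$ and $\mathbb Ef(L)\le\delta$. For the distribution function (CDF) $F$ of a discrete law on $[0,1]$, let $\rho(F)$ be the infimum of the mean over the ball around that law. For $W:\mathcal S\to[0,1]$, let $F^W_{s,a}$ be the CDF of $W(S')$ under $S'\sim P(\cdot\mid s,a)$. By robust dynamic programming (Iyengar, 2005), $V_P^\pi$ is the fixed point of the monotone $\gamma$-contraction
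$$(\mathcal T^\pi W)(s)=\sum_a\pi(a\mid s)\big[(1-\gamma)r(s,a)+\gamma\rho(F^W_{s,a})\big].$$

### 2.2 The Amplification Function

**Definition 2.2.** A *route* consists of a Markov kernel $P$ on a countable set, a kernel $Q$ with $Q(\cdot\mid s)\in\mathcal U(P(\cdot\mid s))$ for all $s$, a start state, and a target set with hitting time $\tau\in\{0,1,\dots,\infty\}$. Its *visibility* is $p=\mathbb E_P\lambda^\tau$ and its *impact* is $q=\mathbb E_Q\gamma^\tau$. For $x>0$, the *amplification function* is
$$\Psi(x)=\sup_{\text{routes with }p>0}\ q\,\min\{1,\sqrt{x/p}\}.$$

With effective sample size $1/x$, the target is observed about $p/x$ times, and an error made there enters the robust value with weight $q$. The function $\Psi$ depends only on $(f,\delta,\gamma,\eta)$. It is nondecreasing and satisfies $\Psi(ax)\le\sqrt a\,\Psi(x)$ for $a\ge1$. Taking $\tau=0$ shows that $\min\{1,\sqrt x\}\le\Psi(x)\le1$.

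The exponent of $\Psi$ comes from a one-step moment problem. Define
$$m(k)=\sup_{L\text{ admissible}}\mathbb EL^k,\qquad k_\star=\max\{k\in[1,2]:\gamma\eta^{1-k}m(k)\le1\},\qquad \theta=1-\frac1{k_\star}.\tag{1}$$

**Theorem 2.3.** For every $\epsilon>0$ and $x\in(0,1]$,
$$c_\epsilon\,x^{\theta+\epsilon}\le\Psi(x)\le x^\theta.$$
If $\gamma m(2)\le\eta$, then $\Psi(x)=\sqrt x$. Otherwise $\theta<1/2$.

The proof is in Appendix A.2. Note that $m(2)-1$ is the supremum of the $\chi^2$ divergence over the balls. Our upper bounds use
$$\overline\Psi(x)=\min\Bigg\{\Psi(x)\sqrt{\log\frac e{\Psi(x)}},\ \ \frac{x^\theta}{2-k_\star},\ \ \sqrt{\frac{(1-\gamma)x}{(1-\gamma m(2)/\eta)_+}}\Bigg\},\tag{2}$$
with $1/0=\infty$. The last two terms give bounds without a logarithm on either side of the threshold. The function $\overline\Psi$ is also nondecreasing, with $\overline\Psi(ax)\le\sqrt a\,\overline\Psi(x)$ for $a\ge1$.

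## 3. DROPE under Nominal Coverage

### 3.1 A Stability Inequality

The usual simulation lemma averages one-step errors along the adversary's trajectory, which is why it leads to coverage assumptions on the shifted environment. We instead bound the value error using one-step errors along the nominal trajectory.

**Definition 3.1.** Let $F,\hat F$ be CDFs of discrete laws on $[0,1]$, and let $\mathrm{sd}(F)$ be the standard deviation of $F$. We call $\hat F$ *$h$-close to $F$* if
$$\sqrt{\hat F}\le\sqrt F+h,\qquad\sqrt{1-\hat F}\le\sqrt{1-F}+h,\qquad\int_0^1(\hat F-F)\le2h\,\mathrm{sd}(F)+h^2,$$
where the first two inequalities hold pointwise on $[0,1]$.

Hellinger distance at most $h$ implies $h$-closeness (Appendix C.1).

**Theorem 3.2 (Stability).** Let $W:\mathcal S\to[0,1]$, $\xi\ge0$ and $x>0$. For each $(s,a)$, let $\hat F_{s,a}$ be $h(s,a)$-close to $F^W_{s,a}$. Suppose that for all $s$,
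$$W(s)\ge\sum_a\pi(a\mid s)\big[(1-\gamma)r(s,a)+\gamma\rho(\hat F_{s,a})\big]-(1-\gamma)\xi,$$
and that $\sum_t\lambda^t\,\mathbb E_P^\pi h(S_t,A_t)^2\le x$. Then
$$\mathcal V(\pi)-W(s_0)\le\xi+27\,\overline\Psi(x).$$

The proof is in Appendix B. It moves the worst-case likelihood ratios of the estimated model onto the true model by a quantile coupling. A concave potential then controls the fluctuations of these ratios and of $W$ together, so no factor of the horizon is lost. The argument needs neither smoothness of $f$ nor a bound on a dual variable.

### 3.2 Error Bounds

Let $\mathcal M$ be a finite class of kernels that contains $P$.

> **Algorithm 1: Pessimistic likelihood DROPE**
>
> **Input:** data, class $\mathcal M$, policy $\pi$, level $\beta\in(0,1)$.
>
> 1. Set $\iota=\log(2|\mathcal M|/\beta)$ and $\mathcal L(P')=\sum_i\log P'(s_i'\mid s_i,a_i)$.
> 2. Let $\widehat{\mathcal M}=\{P'\in\mathcal M:\mathcal L(P')\ge\max_{\mathcal M}\mathcal L-\iota\}$.
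> 3. **Return** $\hat{\mathcal V}(\pi)=\min_{P'\in\widehat{\mathcal M}}V_{P'}^\pi(s_0)$.

**Theorem 3.3.** With probability at least $1-\beta$, every policy satisfies $\hat{\mathcal V}(\pi)\le\mathcal V(\pi)$, and every covered policy satisfies
$$\mathcal V(\pi)-\hat{\mathcal V}(\pi)\le c_1\overline\Psi(HC\iota/N).$$

The proof is in Appendix C.1. It applies to any confidence set for $P$, including a nonparametric one, with $\iota/N$ replaced by the largest $\mu$-averaged squared Hellinger error in the set.

For the converse, let $g(y)$ be the supremum of the success probability over the ball around $\mathrm{Bernoulli}(y)$. Call the ball *nondegenerate* if $y<g(y)<1$ for some $y$. All balls in Section 5 are nondegenerate.

**Theorem 3.4.** Let $C\ge4$, and let $N,D\ge1$ be integers. In each part below, there are a class $\mathcal M$, a known $\mu$, and a policy $\pi$ covered under every kernel in $\mathcal M$, such that every estimator of $\mathcal V(\pi)$ has the stated worst-case mean absolute error.

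**(a)** For any ball, $|\mathcal M|=2$ and the error is at least $c_0\Psi(HC/N)$.

**(b)** For a nondegenerate ball, $|\mathcal M|=2^D$ and the error is at least $c(f,\delta)\Psi(HCD/N)$, with $c(f,\delta)>0$. Moreover, all kernels give $\pi$ the same nominal occupancy, and one known kernel $P_0$ satisfies $\mathbb E_\mu\mathrm{Hel}^2(P,P_0)\le D/N$ for all $P\in\mathcal M$.

The proof is in Appendix D. Part (b) shows that the bandit form of double robustness fails. Take $D=\lceil N^{2/5}\rceil$. The analyst knows the propensities and the nominal occupancy ratios exactly, and has a transition model with error $O(N^{-3/10})=o(N^{-1/4})$. Every estimator still has error $\Omega(N^{-3/10})$, however small the fixed radius is.

The cause is that the adversary can exploit differences between states that cancel on average. Similar effects arise in the estimation of norms (Lepski et al., 1999). Efficiency results such as those of Bennett et al. (2024) therefore need regularity conditions that exclude such instances.

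## 4. DROPL under Nominal Coverage

### 4.1 Learning Algorithms

With a model class, we maximize the output of Algorithm 1 over $\Pi$. If the maximum is not attained, a near-maximizer adds an arbitrarily small error.

In tabular MDPs, we can avoid the search over models. For $b\in[0,\infty]$ and $y\in[0,1]$, define
$$\upsilon_b(y)=\sin^2\big(\min\{\arcsin\sqrt y+b,\ \arcsin1\}\big).$$
Applied to a CDF on $[0,1]$, this map moves mass toward zero. Let $n(s,a)$ count the observations at $(s,a)$, and let $\tilde F^W_{s,a}$ be the empirical CDF of $W(s_i')$ over them. If $n(s,a)=0$, we take $b=\infty$ below, so the choice of $\tilde F^W_{s,a}$ is irrelevant.

> **Algorithm 2: Value iteration with shifted CDFs**
>
> **Input:** data, level $\beta\in(0,1)$.
>
> 1. Set $\iota'=\log(8|\mathcal S|^2|\mathcal A|HN/\beta)$, $b(s,a)=\sqrt{\iota'/n(s,a)}$ and $W=0$.
> 2. Repeat $\lceil H\log(HN)\rceil$ times: $W\leftarrow\hat{\mathcal T}W$, where
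> $$(\hat{\mathcal T}W)(s)=\max_a\big[(1-\gamma)r(s,a)+\gamma\rho(\upsilon_{b(s,a)}\circ\tilde F^W_{s,a})\big].$$
> 3. **Return** a policy $\hat\pi$ that attains these maxima for the final $W$.

Each update solves $|\mathcal S||\mathcal A|$ convex programs of the same form as in ordinary robust value iteration.

### 4.2 Regret Bounds

**Theorem 4.1.** Each statement below holds with probability at least $1-\beta$.

**(a)** If $\hat\pi$ maximizes $\hat{\mathcal V}$ over $\Pi$, then for every covered $\pi\in\Pi$,
$$\mathcal V(\pi)-\mathcal V(\hat\pi)\le c_1\overline\Psi(HC\iota/N).$$

**(b)** If $\mathcal S$ is finite and $\hat\pi$ is returned by Algorithm 2, then for every covered deterministic $\pi$,
$$\mathcal V(\pi)-\mathcal V(\hat\pi)\le c_1\overline\Psi\big(HC|\mathcal S|\iota'^3/N\big).$$

**Theorem 4.2.** Let $C\ge4$, let $N,D\ge1$ be integers, and let $\Pi$ contain all policies.

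**(a)** There are $2^D$ kernels with two actions and a known $\mu$, under which all policies are covered, such that every learner has worst-case expected regret at least
$$c_0\Psi(HCD/N).$$

**(b)** Over tabular MDPs with the same coverage, put $x=\min\{1,HC|\mathcal S|/N\}$. The minimax regret is at least $c_0\sqrt x$ if $|\mathcal S|\ge4$, and at least $c_\epsilon x^{\theta+\epsilon}$ if $|\mathcal S|\ge\log(eN)/c_\epsilon$.

**(c)** If $\eta\le1/2$, the lower bound $c_0\Psi(HD/N)$ holds for a class of $2^D$ kernels in which $\mu$ is the discounted occupancy of a known behavior policy with propensities at least $\eta$.

The proofs are in Appendices C and D. Parts (a) of the two theorems match up to the confidence term and a factor $\sqrt{\log(e/\Psi)}$, for every ball and every discount factor. Holding everything but $N$ fixed, the minimax rates for both evaluation and learning are as follows.

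| Regime | Minimax rate |
|---|---|
| $\gamma m(2)<\eta$ | $N^{-1/2}$ |
| $\gamma m(2)=\eta$ | between $N^{-1/2}$ and $\sqrt{\log N/N}$ |
| $\gamma m(2)>\eta$ | $N^{-\theta+o(1)}$, with $\theta<1/2$ |

For evaluation, the logarithm at the threshold cannot be removed in general (Appendix D.4).

Now take $\eta=1$ and $\gamma m(2)\le1$. Algorithm 2 reaches accuracy $\varepsilon$ in the unnormalized value with $\tilde O(|\mathcal S|CH^3/\varepsilon^2)$ samples. This is the optimal sample complexity of *non-robust* offline RL (Li et al., 2024). Below the threshold, robustness thus requires no additional coverage and, up to logarithms, no additional data.

## 5. Examples

We parametrize the first three families by $\Lambda>1$. A $\chi^2$ ball is the Cressie–Read ball with $j=2$ and $\Lambda=1+\delta$. Put
$$\theta_\Lambda=\frac{\log(1/\gamma)}{\log(\Lambda/(\gamma\eta))}.$$

**Proposition 5.1.** The exponents are as follows.

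| Ball | Constraint | Exponent $\theta$ |
|---|---|---|
| Cressie–Read, order $j>1$ | $\mathbb EL^j\le\Lambda^{j-1}$ | $\min\{1/2,\ 1-1/j,\ \theta_\Lambda\}$ |
| CVaR | $L\le\Lambda$ | $\min\{1/2,\ \theta_\Lambda\}$ |
| Sensitivity model | $\Lambda^{-1}\le L\le\Lambda$ | given by (1) with $m(k)=\frac{\Lambda^k+\Lambda^{1-k}}{1+\Lambda}$ |
| KL, $\delta>0$ | $\mathbb EL\log L\le\delta$ | $0$ |

In the first three rows, with $j\ge2$ in the first, $x^\theta/4\le\Psi(x)\le x^\theta$ for all $x\in(0,1]$. For KL with $\eta=1$, we have $\Psi(x)\sim\gamma\delta H/\log(1/x)$ as $x\to0$.

The proof is in Appendix A.3. With $\eta=1$, the threshold is $\delta=(1-\gamma)/\gamma$ for $\chi^2$ balls and $\gamma(\Lambda+\Lambda^{-1}-1)=1$ for the sensitivity model. For example, a $\chi^2$ ball with $\delta=0.1$ and $\gamma=0.99$ has minimax rate about $N^{-0.095}$. With a simulator, the same ball has rate $N^{-1/2}$.

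## 6. Extension to Kernels with a Minimal Probability

The logarithmic rate for KL comes from very rare transitions. Kallus et al. (2022) exclude rare outcomes by a lower bound on the reward distribution, and Shi and Chi (2024) use a minimal transition probability. Such a condition does not remove the phase transition.

Fix $\omega\in(0,1/2]$. Define $m_\omega(k)$ like $m(k)$, using only ratios $L=q/p$ for which $q\in\mathcal U(p)$ and all nonzero entries of $p$ are at least $\omega$. Define $\theta_\omega$ from $m_\omega$ by (1).

**Proposition 6.1.** Consider classes of kernels whose nonzero entries are at least $\omega$. Theorems 3.3 and 4.1(a) hold with $\overline\Psi$ replaced by either of the last two terms of (2), computed from $m_\omega$. If $\gamma m_\omega(2)>\eta$, the minimax rate for evaluation and learning over such classes, of any fixed size at least two and with $C\ge4$, is $N^{-\theta_\omega+o(1)}$.

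The proof is in Appendix D.5. For KL, take $p=(\omega,1-\omega)$ and use $1+\chi^2\ge e^{\mathrm{KL}}$ to get $m_\omega(2)\ge\min\{e^\delta,1/\omega\}$. Hence, for $\gamma>1/2$, the rate is polynomially slower than $N^{-1/2}$ whenever $\delta>\log(1/\gamma)$. This holds even if every transition probability is $0$, $1/2$ or $1$.

## 7. Concluding Remarks

We characterized offline robust RL under the coverage conditions of its non-robust counterpart. Under single-policy concentrability, the usual rate survives when discounting outweighs the growth of the second moment of the likelihood ratio. Beyond that point, (1) gives the exact exponent. Known propensities do not remove the first-order effect of model error.

Several questions remain. Algorithm 1 is not computationally efficient for general model classes, and we treat only independent transitions on countable state spaces. The constant in Theorem 3.4(b) depends on the ball, and we have not determined this dependence. Finally, our bounds are worst-case bounds, and it would be useful to characterize the individual MDPs at which efficient estimation is possible.

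# Appendices

## A. DRO Calculations

### A.1 Rearrangement

For admissible $L$, let $\ell$ be its nonincreasing rearrangement on $(0,1)$, and put $\Gamma_L(y)=\int_0^y\ell$. This function is concave and nondecreasing, with $\Gamma_L(0)=0$ and $\Gamma_L(1)=1$. For $U$ uniform on $(0,1)$, define
$$\rho_L(F)=\mathbb E[\ell(U)F^{-1}(U)]=\int_0^1\big(1-\Gamma_L(F(y))\big)\,dy.$$

If $W$ has CDF $F$ under $p$, then
$$\inf_{q\in\mathcal U(p)}\mathbb E_qW=\rho(F)=\inf_{L\text{ admissible}}\rho_L(F).\tag{3}$$
Indeed, for $q\in\mathcal U(p)$, the ratio $L=q/p$ is admissible, and the rearrangement inequality gives $\mathbb E_qW\ge\rho_L(F)$. Conversely, given $L$, couple $S'\sim p$ with $U$ so that $W(S')=F^{-1}(U)$. By Jensen's inequality, $q(s')=\mathbb E[\ell(U);S'=s']$ lies in $\mathcal U(p)$, and $\mathbb E_qW=\rho_L(F)$.

By (3), increasing a CDF cannot increase $\rho$. Also $g=\sup_L\Gamma_L$ is nondecreasing, with $g(0)=0$ and $g(1)=1$. It is concave because $f$-divergences are jointly convex.

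### A.2 Proof of Theorem 2.3

The supremum defining $m(k)$ may be restricted to finitely valued $L$. To see this, replace all but finitely many values by their conditional mean, which preserves admissibility, and let the number of retained values grow. Thus $m$ is a supremum of continuous nondecreasing functions on $[1,2]$. Since $m(1)=1$, the maximum in (1) exists.

**Upper bound.** On a route, let $L_t=Q(S_t\mid S_{t-1})/P(S_t\mid S_{t-1})$ and $Z_t=\eta^{-t}L_1\cdots L_t$. A change of measure gives
$$q=\mathbb E_P[\lambda^\tau Z_\tau],\tag{4}$$
where terms on $\{\tau=\infty\}$ are zero. If $\gamma\eta^{1-k}m(k)\le1$, then $\lambda^tZ_t^k$ is a nonnegative supermartingale, so
$$\mathbb E_P[\lambda^\tau Z_\tau^k]\le1.\tag{5}$$
Hölder's inequality with $k=k_\star$ gives $q\le p^\theta$. Since $\theta\le1/2$, it follows that $q\min\{1,\sqrt{x/p}\}\le x^\theta$.

**Lower bound.** We have $k_\star=2$ exactly when $\gamma m(2)\le\eta$, and then $\Psi(x)=\sqrt x$. Otherwise fix $k'\in(k_\star,2]$. Some finitely valued admissible $L$ has $\gamma\eta^{1-k'}\mathbb EL^{k'}>1$. By continuity, $\gamma\eta^{1-k}\mathbb EL^k=1$ for some $k\in(1,k')$.

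Consider the route whose state is the history of independent copies of $L$, where $Q$ reweights each step by $L$. Let $\tau$ be the first time that $Z_t>v:=x^{-1/k}$, and put $Y_{\max}=\max L/\eta$. The martingale $\lambda^tZ_t^k$ stopped at $\tau$ is bounded, and it tends to zero on $\{\tau=\infty\}$. Hence (5) is an equality. Since $v<Z_\tau\le vY_{\max}$,
$$p\le v^{-k}=x,\qquad q\ge(vY_{\max})^{1-k}=Y_{\max}^{1-k}\,x^{1-1/k}.\tag{6}$$
Choose $k'$ with $1-1/k'<\theta+\epsilon$ to finish. ∎

**Routes with few states.** When $k_\star<2$, the same lower bound is achieved with $O_\epsilon(\log(e/x))$ states. Apply (6) at a sufficiently small fixed $x_1<1$, and send all sufficiently long histories to an absorbing non-target state. This gives a finite route with $p\le x_1$ and $q\ge x_1^{\theta+\epsilon}$. Merge its target into one state, which keeps $Q$ in the balls by Jensen's inequality. Now concatenate $\lceil\log x/\log x_1\rceil$ copies. Visibilities and impacts multiply, so the result has $p\le x$ and $q\ge(xx_1)^{\theta+\epsilon}$.

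### A.3 Proof of Proposition 5.1

For Cressie–Read balls, log-convexity of moments gives $\mathbb EL^k\le\Lambda^{k-1}$ for $1\le k\le j$, with equality for $L\in\{0,\Lambda\}$. For $k>j$, a large value $M$ with probability a small multiple of $M^{-j}$ shows that $m(k)=\infty$. For CVaR and the sensitivity model, convexity shows that $\mathbb EL^k$ is maximized by the law on the two endpoints. This gives the first three exponents.

Suppose that $k_\star<2$ in one of these cases, with $j\ge2$ in the first. The extremal two-point law satisfies $\gamma\eta^{1-k_\star}\mathbb EL^{k_\star}=1$ and $\mathbb EL^{k_\star}\ge\Lambda^{k_\star-1}/2$. Hence $Y_{\max}^{1-k_\star}\ge\gamma/2\ge1/4$ in (6). If $k_\star=2$, then $\Psi(x)=\sqrt x$.

For KL, a value $M$ with probability a small multiple of $1/(M\log M)$ gives $m(k)=\infty$ for $k>1$. So $\theta=0$.

Now let $\eta=1$, and let $T$ be independent of the route with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. By the chain rule, the KL divergence between the laws of $(T,S_0,\dots,S_T)$ under $Q$ and $P$ is at most $\delta\,\mathbb ET=\gamma\delta H$. Data processing on the event $\{\tau\le T\}$ gives
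$$q\log(q/p)-q\le\gamma\delta H.$$
Fix $\epsilon\in(0,1/2)$. Routes with $p\ge x^{1-\epsilon}$ or $q\le x^\epsilon$ contribute at most $x^{\epsilon/2}$ to $\Psi(x)$. For small $x$, all others have $q\le\gamma\delta H/((1-2\epsilon)\log(1/x)-1)$.

Conversely, take one state that exits to the target with probability $y=x/H$ and otherwise stays. Then $p\le x$. For small $x$, the exit probability $y'=\delta/\log(1/y)$ lies in the ball, and
$$q=\frac{\gamma y'}{1-\gamma+\gamma y'}\sim\frac{\gamma\delta H}{\log(1/x)}.\qquad∎$$

## B. Proof of the Stability Inequality

Fix $u>0$ and define
$$\phi(y)=\begin{cases}y-y^2/(4u),&0\le y\le2u,\\ u,&y>2u,\end{cases}\qquad B(z,w)=\phi(zw)+4\phi(z).$$
The function $\phi$ is concave, nondecreasing and 1-Lipschitz, with $\phi(0)=0$.

**Lemma B.1.** Let $L=\ell(U)$ be admissible and let $Y=F^{-1}(U)$, as in Appendix A.1. If $\hat F$ is $h$-close to $F$, then for $0\le z\le u$,
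$$B\big(z,\rho_L(\hat F)\big)\ge\mathbb E\,B(zL,Y)-14uh^2.$$

*Proof.* Put $w=\mathbb E[LY]=\rho_L(F)$ and $\hat w=\rho_L(\hat F)$. Define
$$\sigma_1=\|(zL)\wedge2u-z\|_2,\qquad\sigma_2=\|(zLY)\wedge2u-zw\|_2,\qquad E=\mathbb E(zL-2u)_+.$$

*Jensen gaps.* For $y\le u$ and $y'\ge0$,
$$\phi(y)+\phi'(y)(y'-y)-\phi(y')=\frac{(y'\wedge2u-y)^2}{4u}+\phi'(y)(y'-2u)_+,$$
and $\phi'(y)\ge1/2$. Taking expectations with $(y,y')=(z,zL)$ and $(zw,zLY)$ gives
$$J_1:=\phi(z)-\mathbb E\phi(zL)\ge\frac{\sigma_1^2}{4u}+\frac E2,\qquad J_2:=\phi(zw)-\mathbb E\phi(zLY)\ge\frac{\sigma_2^2}{4u}.\tag{7}$$

*One-step error.* The function $\Gamma_0(y)=\Gamma_L(y)-y$ is concave and vanishes at $0$ and $1$. We have
$$w-\hat w=\int_0^1(\hat F-F)+\int_0^1\big(\Gamma_0(\hat F)-\Gamma_0(F)\big).$$
Splitting $zL$ at $2u$ and applying Cauchy–Schwarz gives
$$z\Gamma_0(y)=\mathrm{Cov}(zL,\mathbf 1\{U\le y\})\le\sigma_1\sqrt{y(1-y)}+E.$$
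At a point where $F<\hat F$, concavity and closeness give
$$\Gamma_0(\hat F)-\Gamma_0(F)\le\Gamma_0(\hat F)\Big(1-\frac F{\hat F}\Big)\le\Gamma_0(\hat F)\min\Big\{1,\frac{2h}{\sqrt{\hat F}}\Big\}.$$
Where $F>\hat F$, the same bound holds with $1-\hat F$ under the square root. In both cases $z(\Gamma_0(\hat F)-\Gamma_0(F))\le2h\sigma_1+E$. The third closeness condition now yields
$$z(w-\hat w)\le2hz\,\mathrm{sd}(F)+uh^2+2h\sigma_1+E.\tag{8}$$

*The variance term.* We claim that
$$|zY-(zLY)\wedge2u|\le2\,|(zL)\wedge2u-z|.$$
If $zL\le2u$, this follows from $Y\le1$. Otherwise the left side is at most $2u\le2(2u-z)$. Therefore $z\,\mathrm{sd}(F)\le\|zY-zw\|_2\le2\sigma_1+\sigma_2$.

Insert this in (8), and use $6h\sigma_1\le\sigma_1^2/u+9uh^2$ and $2h\sigma_2\le\sigma_2^2/(4u)+4uh^2$. By (7),
$$z(w-\hat w)_+\le4J_1+J_2+14uh^2.$$
Finally, $\phi(z\hat w)\ge\phi(zw)-z(w-\hat w)_+$. Substituting the definitions of $J_1$ and $J_2$ proves the lemma. ∎

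*Proof of Theorem 3.2.*

**Step 1: an adversary for the true model.** Fix $\xi'>\xi$. By (3), we can choose an admissible $L_{s,a}$ for each pair so that the hypothesis on $W$ holds with $\rho_{L_{s,a}}$ and $\xi'$ in place of $\rho$ and $\xi$.

Generate a process from $s_0$ as follows. Draw $A_t\sim\pi(\cdot\mid S_t)$. Then draw $(S_{t+1},L_{t+1})$ from the coupling in Appendix A.1 for $P(\cdot\mid S_t,A_t)$, $W$ and $L_{S_t,A_t}$. Call this law $\mathbb P$, with expectation $\mathbb E$. Under it, states and actions follow the nominal MDP.

Let $\mathbb Q$ reweight each step by $L_{t+1}$. Under $\mathbb Q$, states and actions follow $\pi$ and a kernel whose rows lie in the true balls. Write $r_t=r(S_t,A_t)$ and $h_t=h(S_t,A_t)$. Let $T$ be independent, taking the value $t$ with probability $(1-\gamma)\gamma^t$. Then
$$\mathbb E_{\mathbb Q}\,r_T\ge\mathcal V(\pi).\tag{9}$$

Put $Z_t=\eta^{-t}L_1\cdots L_t$ and $\tau_v=\min\{t:Z_t>v\}$. The histories form a countable Markov chain. With $\mathbb Q$ and $\tau_v$, this chain is a route. Denote its visibility and impact by $p_v$ and $q_v$. Then $q_v=\mathbb Q(\tau_v\le T)$, and (4) gives $q_v\ge vp_v$.

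**Step 2: iterating the potential.** The map $B(z,\cdot)$ is concave, nondecreasing and $z$-Lipschitz. Also $B(z,w)\ge\eta B(z/\eta,w)$, because $\phi$ is concave with $\phi(0)=0$. Combine these facts with the hypothesis on $W$ and Lemma B.1. On $\{t<\tau_u\}$, conditioning on the history before $A_t$,
$$B(Z_t,W(S_t))\ge\mathbb E_t\big[(1-\gamma)B(Z_t,r_t)+\lambda B(Z_{t+1},W(S_{t+1}))-14uh_t^2\big]-(1-\gamma)\xi'Z_t.$$
Multiply by $\lambda^t\mathbf 1\{t<\tau_u\}$, take expectations, and sum over $t$. Since $B$ is bounded and nonnegative, and $\lambda^t\mathbb EZ_t=\gamma^t$,
$$B(1,W(s_0))\ge(1-\gamma)\,\mathbb E\sum_{t<\tau_u}\lambda^tB(Z_t,r_t)-14ux-\xi'.$$
We have $B(1,w)\le w+4$ and $B(z,r)\ge z(r+4-5z/(4u))$. Changing measure to $\mathbb Q$ gives
$$W(s_0)+4\ge\mathbb E_{\mathbb Q}\Big[r_T+4-\frac{5Z_T}{4u};\ T<\tau_u\Big]-14ux-\xi'.$$
Together with (9), this yields
$$\mathcal V(\pi)-W(s_0)-\xi'\le14ux+5q_u+\frac5{4u}\mathbb E_{\mathbb Q}[Z_T;T<\tau_u].\tag{10}$$
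The last two terms sum to at most $5\,\mathbb E_{\mathbb Q}\min\{1,\max_{t\le T}Z_t/u\}$. Therefore
$$\mathcal V(\pi)-W(s_0)-\xi'\le14ux+\frac5u\int_0^uq_v\,dv.\tag{11}$$

**Step 3: choosing $u$.** We treat the three terms of (2) in turn.

Write $\Psi=\Psi(x)$, $a=\log(e/\Psi)\ge1$ and $v_0=\Psi^2/x$. If $p_v\le x$, then $q_v\le\Psi$. Otherwise $q_v^2x\le\Psi^2p_v\le\Psi^2q_v/v$. So $q_v\le\Psi+\min\{1,v_0/v\}$. With $u=\Psi\sqrt a/x\ge v_0$, the right side of (11) is at most
$$14\Psi\sqrt a+5\Psi+\frac{5\Psi}{\sqrt a}\Big(a+\frac12\log a\Big)\le27\Psi\sqrt a.$$

By (4) and (5), $q_v\le v^{1-k_\star}$. If $k_\star<2$, then (11) with $u=x^{-1/k_\star}$ gives the bound $19x^\theta/(2-k_\star)$.

If $\gamma m(2)<\eta$, then $q_u\le1/u$, and
$$\mathbb E_{\mathbb Q}Z_T=(1-\gamma)\sum_t\lambda^t\,\mathbb EZ_t^2\le R:=\frac{1-\gamma}{1-\gamma m(2)/\eta}.$$
Since $R\ge1$, (10) with $u=\sqrt{R/x}$ gives the bound $21\sqrt{Rx}$.

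Letting $\xi'\downarrow\xi$ completes the proof. ∎

## C. Proofs of the Upper Bounds

### C.1 Proof of Theorems 3.3 and 4.1(a)

For $P'\in\mathcal M$, let $h(s,a)$ be the Hellinger distance between the rows of $P$ and $P'$. We have
$$\mathbb E\,e^{\mathcal L(P')-\mathcal L(P)}\le1,\qquad\mathbb E\,e^{(\mathcal L(P')-\mathcal L(P))/2}\le e^{-N\mathbb E_\mu h^2/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\beta$, every $P'$ satisfies
$$\mathcal L(P')-\mathcal L(P)\le\min\{\iota,\ 2\iota-N\mathbb E_\mu h^2\}.$$
On this event, $P\in\widehat{\mathcal M}$, so $\hat{\mathcal V}\le\mathcal V$. Also, every $P'\in\widehat{\mathcal M}$ has $\mathbb E_\mu h^2\le3\iota/N$.

Take such a $P'$, put $W=V_{P'}^\pi$, and let $\hat F_{s,a}$ be the CDF of $W(S')$ under $P'$. Then $\hat F_{s,a}$ is $h(s,a)$-close to $F^W_{s,a}$. The first two conditions follow from the triangle inequality in $\ell_2$. For the third, write the two rows as $p,p'$ and use
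$$p-p'=2\sqrt p\,(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2.$$
Multiply by $W-\mathbb E_pW$, sum over states, and apply Cauchy–Schwarz.

For covered $\pi$, Theorem 3.2 applies with $\xi=0$ and $x=3HC\iota/N$. This proves Theorem 3.3. Theorem 4.1(a) follows from $\mathcal V(\hat\pi)\ge\hat{\mathcal V}(\hat\pi)\ge\hat{\mathcal V}(\pi)$. ∎

### C.2 Proof of Theorem 4.1(b)

**Contraction.** If $\|W-W'\|_\infty\le d$, then $F^W(y)\le F^{W'}(y+d)$, for true and empirical CDFs alike. By the integral formula for $\rho_L$, the maps $W\mapsto\rho(\upsilon_b\circ F^W)$ and $W\mapsto\rho(\upsilon_b\circ\tilde F^W)$ are 1-Lipschitz. Thus $\hat{\mathcal T}$ is a $\gamma$-contraction on $[0,1]^{\mathcal S}$. Let $\hat W$ be its fixed point, and put $\zeta=1/(HN)$. The last iterate is within $\zeta$ of $\hat W$, so $\hat\pi$ attains the maxima in $\hat{\mathcal T}\hat W$ up to $2\zeta$.

**Concentration.** Let $W^{s,w}$ be the fixed point of $\hat{\mathcal T}$ with coordinate $s$ held at $w$. It is 1-Lipschitz in $w$, and $\hat W=W^{s,\hat W(s)}$. Given all pairs $(s_i,a_i)$, it is independent of the successors observed from $s$.

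The KL divergence between $\mathrm{Bernoulli}(\sin^2\alpha)$ and $\mathrm{Bernoulli}(\sin^2\alpha')$, for angles in the first quadrant, is at least $-2\log\cos(\alpha-\alpha')\ge(\alpha-\alpha')^2$. By Chernoff's bound, for a fixed $W$ and a fixed threshold,
$$\Big|\arcsin\sqrt{\tilde F^W_{s,a}}-\arcsin\sqrt{F^W_{s,a}}\Big|\le b(s,a)$$
fails with probability at most $2e^{-\iota'}$. Take a union bound over all $(s,a)$, the at most $2HN$ values $w\in\zeta\mathbb Z\cap[0,1]$, and the at most $|\mathcal S|$ thresholds of $W^{s,w}$. With probability at least $1-\beta/2$, all these functions satisfy
$$F\le\upsilon_b\circ\tilde F\le\upsilon_{2b}\circ F,\qquad b=b(s,a).$$
The Lipschitz bounds transfer this to $\hat W$:
$$\rho(\upsilon_{2b}\circ F^{\hat W}_{s,a})-2\zeta\le\rho(\upsilon_b\circ\tilde F^{\hat W}_{s,a})\le\rho(F^{\hat W}_{s,a})+2\zeta.\tag{12}$$

Also, with probability at least $1-\beta/2$, every pair with $N\mu(s,a)\ge8\iota'$ has $n(s,a)\ge N\mu(s,a)/2$. Then $b'=\min\{1,2b\}$ satisfies $\mu(s,a)\,b'^2\le8\iota'/N$ for all pairs.

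**Closeness.** Put $F=F^{\hat W}_{s,a}$, $\hat F=\upsilon_{2b}\circ F$ and $\sigma=\mathrm{sd}(F)$. We have $\hat F\ge F$, $\sqrt{\hat F}\le\sqrt F+b'$ and $\sqrt{1-F}\le\sqrt{1-\hat F}+b'$. Hence
$$\hat F-F\le2b'\sqrt{F\wedge(1-F)}+b'^2.$$
By Chebyshev's inequality, the square root at $y$ is at most $\min\{1,\sigma/|y-\bar y|\}$, where $\bar y$ is the mean of $F$. Replacing $\sigma$ by $\max\{\sigma,b'\}$ bounds its integral by $2(\sigma+b')\log(e/b')$. Since $b'\ge N^{-1/2}$, we have $\log(e/b')\le\iota'$. It follows that $\hat F$ is $h$-close to $F$ with $h=3\iota'b'$.

**Regret.** The right inequality in (12) gives $\hat W\le\mathcal T^{\hat\pi}\hat W+4\zeta$. Therefore $\mathcal V(\hat\pi)\ge\hat W(s_0)-4/N$.

The left inequality verifies the hypothesis on $W=\hat W$ in Theorem 3.2, for every $\pi$, with $\xi=2/N$. If $\pi$ is covered and deterministic, then
$$\sum_t\lambda^t\,\mathbb E_P^\pi h_t^2\le HC\sum_s\mu(s,\pi(s))\,h(s,\pi(s))^2\le x:=\frac{72HC|\mathcal S|\iota'^3}N.$$
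So $\mathcal V(\pi)-\mathcal V(\hat\pi)\le6/N+27\overline\Psi(x)$. The first term is absorbed because $\overline\Psi(x)\ge\min\{1,\sqrt x\}\ge1/N$. ∎

## D. Proofs of the Lower BoundsWe use standard testing facts (Tsybakov, 2009, Chapter 2). The two error probabilities of a randomized test sum to at least $1-\mathrm{TV}$. We have $\mathrm{TV}\le\mathrm{Hel}$, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{Hel}^2\le\chi^2$. The squared Hellinger distance is subadditive over products. Finally, if two hypotheses with $\mathrm{TV}\le1/2$ have values $\Delta$ apart, every estimator has mean absolute error at least $\Delta/4$ under one of them.

### D.1 A Common Construction

Fix a route with visibility $p$ and impact $q$. Merge its target into one state $\star$, which keeps $Q$ in the balls. We build an MDP with actions $\{0,1\}$.

- Before $\star$, both actions follow the nominal kernel of the route.
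- From $\star$, both actions lead uniformly to one of $K$ *decision states*.
- From decision state $i$, action $a$ leads to an absorbing *bad* state with probability $y_{i,a}$, and otherwise to an absorbing *good* state.

The reward is $0$ at the bad state and $1$ elsewhere. Only the numbers $y_{i,a}$ are unknown.

Let $\bar q\ge q$ be the supremum of the impact over all permitted kernels on this route. Because the balls are convex, mixing the two identical actions does not change this supremum. The route and the final two steps use different rows of the kernel, so
$$1-\mathcal V(\pi)=\gamma^2\bar q\sup_{\alpha\in\mathcal U(\mathrm{Unif}[K])}\ \sum_{i,a}\alpha_i\,\pi(a\mid i)\,g(y_{i,a}).\tag{13}$$

For states other than good and bad, put $\nu(s)=(1-\gamma)\sum_t\lambda^t\,\mathbb P(S_t=s)$. For each of good and bad, let $\nu(s)$ be their combined occupancy. Then $\nu$ depends on neither the policy nor the $y_{i,a}$, and $\sum_s\nu(s)\le2$. Set $\mu(s,a)=\nu(s)/C$, and add the remaining mass to the good state. This is possible since $C\ge4$. Every policy is covered, and
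$$\mu(i,a)=\frac{(1-\gamma)\lambda p}{CK}\le\frac p{HCK}.\tag{14}$$

### D.2 Proof of Theorems 4.2 and 3.4(a)

Take $K=D$, $x=HCD/N$ and $n=\lceil6\sqrt{p/x}\rceil$. Divide a right angle into $n$ equal parts, and consider the squared sines of the $n+1$ endpoints. Since $g(0)=0$ and $g(1)=1$, two consecutive values $y_0<y_1$ satisfy
$$g(y_1)-g(y_0)\ge\frac1n,\qquad\mathrm{Hel}^2\big(\mathrm{Bernoulli}(y_0),\mathrm{Bernoulli}(y_1)\big)\le\frac4{n^2}.$$
For $\sigma\in\{0,1\}^D$, set $y_{i,\sigma_i}=y_0$ and $y_{i,1-\sigma_i}=y_1$. If two indices differ in one coordinate, (14) bounds the squared Hellinger distance between their data laws by
$$N\cdot\frac{2p}{HCD}\cdot\frac4{n^2}<\frac14.$$
Thus, for uniform $\sigma$, every learner has $\mathbb E\,\hat\pi(1-\sigma_i\mid i)\ge1/4$ for each $i$.

The optimal policy has loss $\gamma^2\bar q\,g(y_0)$ in (13). For $\hat\pi$, bound the supremum from below by taking $\alpha$ uniform. The average regret is at least
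$$\frac{\gamma^2q}{4n}\ge\frac q{112}\min\{1,\sqrt{x/p}\}.\tag{15}$$
A route that nearly attains $\Psi(x)$ proves Theorem 4.2(a).

For Theorem 3.4(a), take $D=1$ and evaluate the policy that always plays $0$. Its two possible values differ by at least $\gamma^2q/n$.

For the first bound in Theorem 4.2(b), use the route with $\tau=0$ and $D=|\mathcal S|-3$. This also gives the second bound when $k_\star=2$ or $HC|\mathcal S|\ge N$. Otherwise take $D=\lfloor|\mathcal S|/4\rfloor$ and use the route with $O_\epsilon(\log(eN))$ states from Appendix A.2, adding unreachable states as needed.

For Theorem 4.2(c), make action $1$ lead to the bad state from the route states and from $\star$. The behavior policy plays $0$ with probability $\eta$ at these states and is uniform elsewhere. Its discounted occupancy is the same for all $\sigma$ and satisfies (14) with $C=2$. Switching to action $0$ at these states cannot reduce the value of any policy. Hence (15) still holds. ∎

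### D.3 Proof of Theorem 3.4(b)

The function $g$ is concave and nondecreasing. Nondegeneracy therefore gives $g(1/2)>1/2$, and a point $y\in(0,1)$ at which $g$ is differentiable with $g'(y)>0$.

Take $K=2^D$, and let $w_1,\dots,w_{K-1}\in\{\pm1\}^K$ be the nonconstant Walsh vectors. They are orthogonal and each sums to zero. Under $P_0$, set $y_{i,a}=y$. Under $P_j$, set $y_{i,a}=y+b\,w_j(i)$. Here
$$b=b_0\min\{1,\sqrt{x/p}\},\qquad x=HCD/N,$$
and $b_0>0$ is a small constant depending only on $(f,\delta)$. Fix any policy. Its nominal occupancy is the same under all these kernels.

By (13), all $P_j$ with $j\ge1$ give the same robust value. Their loss exceeds the loss under $P_0$ by $\gamma^2\bar q$ times
$$g(y-b)+g(\tfrac12)\big[g(y+b)-g(y-b)\big]-g(y)=\big(2g(\tfrac12)-1\big)g'(y)\,b+o(b).$$
For small $b_0$, the difference in values is thus at least $c'(f,\delta)\,qb$, with $c'(f,\delta)>0$.

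Let $R_j$ be the likelihood ratio of one observation under $P_j$ relative to $P_0$. Orthogonality and (14) give
$$\mathbb E_0[R_jR_{j'}]=1+a\,\mathbf 1\{j=j'\},\qquad a\le\frac{2pb^2}{HC\,y(1-y)}.$$
For small $b_0$, we have $Na\le(D\log2)/2$. The uniform mixture of the $K-1$ alternative data laws then has $\chi^2$ divergence from the null equal to
$$\frac{(1+a)^N-1}{K-1}\le\frac{2^{D/2}-1}{2^D-1}<1.$$
So $\mathrm{TV}\le1/2$, and every estimator has error at least $c'(f,\delta)qb/4$ under some kernel. Also $\mathbb E_\mu\mathrm{Hel}^2(P_j,P_0)\le a\le D/N$. Choosing a route that nearly attains $\Psi(x)$ completes the proof. ∎

### D.4 The Logarithm at the Threshold

Take the CVaR ball with $\Lambda=1/\gamma$ and $\eta=1$, so that $\gamma m(2)=1$. The states are pairs $(t,j)$ with $t\ge0$ and reward $j\in\{0,1\}$, together with an absorbing good state with reward $1$. There is one action, and the start state is $(0,0)$.

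From $(t,j)$, move to good with probability $1-\gamma$. Otherwise move to depth $t+1$, where the reward is $1$ with probability $1/2+b_t$. Give each state at depth $t$ mass $(1-\gamma)\gamma^{2t}/4$ under $\mu$, and give the rest to good. Coverage holds with $C=4$.

Since good has the largest value, a worst-case adversary multiplies both continuation probabilities by $\Lambda$. The robust value is therefore $(1-\gamma)\sum_t\gamma^{t+1}(1/2+b_t)$.

For large $N$, let $J=\lfloor\log N/(2\log(1/\gamma))\rfloor$. Compare $b\equiv0$ with
$$b_t=\frac{\gamma^{-t}}{4\sqrt{NJ}}\,\mathbf 1\{t<J\}\le\frac14.$$
The squared Hellinger distance between the data laws is at most $N\sum_t\gamma^{2t}b_t^2=1/16$. The values differ by $\gamma(1-\gamma)\sqrt{J/N}/4$. So the minimax evaluation error is at least of order $\sqrt{\log N/N}$. ∎

### D.5 Proof of Proposition 6.1

In the application of Theorem 3.2 in Appendix C.1, choose $L_{s,a}=q/p'$. Here $p'=P'(\cdot\mid s,a)$, and $q\in\mathcal U(p')$ nearly minimizes $\mathbb E_qW$. The rearrangement inequality shows that this choice is valid in Step 1 of Appendix B. It satisfies $\mathbb EL_{s,a}^k\le m_\omega(k)$. The last two bounds of Step 3 use only the moments of the chosen ratios, which proves the upper bounds.

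For the lower bound, repeat the construction of (6), drawing each step from a distribution allowed in the definition of $m_\omega$. With $x=HC/N\le1$, this gives a route with $p\le x/36$ and $q\ge c\,x^{\theta_\omega+\epsilon}$, where $c>0$ does not depend on $N$. Apply Appendix D.2 with $D=1$. Then $n=1$, so $y_0=0$ and $y_1=1$, and all nonzero transition probabilities are at least $\omega$. The bounds of that section for regret and for evaluation complete the proof. ∎
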